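\documentclass[11pt]{article}
\usepackage[a4paper,margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\dsep}{\mathrel{\perp\mkern-10mu\perp_{\mathcal G'}}}
\newcommand{\Yt}{\tilde Y}
\DeclareMathOperator{\MSE}{MSE}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\title{A short proof of the graphical criteria for\\ MSE-optimal adjustment sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With few observations, the most accurate least squares estimate of a causal effect may come from an adjustment set that leaves some confounding in place. For linear Gaussian models, Rutsch, Magliacane and van der Pas proved that some adjustment set of minimal mean squared error lies within a set of candidate covariates determined by the causal graph. We give a short, self-contained proof of their theorem. After subtracting the treatment effect from the outcome, we write the mean squared error as a weighted average of two ratios. Neither ratio increases when a non-candidate is deleted or exchanged for a suitable covariate. One comparison covers all types of covariates, with no analysis of paths and no matrix inequalities. It also gives more: every optimal set consists of candidates. Their criteria for forbidden combinations and for valid adjustment sets follow from the same comparison.
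\end{abstract}

\noindent\textbf{Keywords:} Bias amplification; Covariate adjustment; Graphical model; Mean squared error.

\section{Introduction}

\begin{figure}[ht]
\centering
\begin{minipage}{0.36\textwidth}
\centering
\begin{tikzpicture}[>=latex,v/.style={circle,draw,inner sep=1pt,minimum size=6mm}]
\node[v] (I) at (0,0) {$I$};
\node[v] (A) at (1.6,0) {$A$};
\node[v] (Y) at (3.8,0) {$Y$};
\node[v] (U) at (2.7,1.2) {$U$};
\draw[->] (I)--node[above]{$1$}(A);
\draw[->] (U)--node[above left]{$2$}(A);
\draw[->] (U)--node[above right]{$2$}(Y);
\draw[->] (A)--node[above]{$\tau$}(Y);
\end{tikzpicture}
\end{minipage}
\begin{minipage}{0.6\textwidth}
\centering\small
\begin{tabular}{lccc}
\toprule
Set & Squared bias & Asymptotic variance & Sum\\
\midrule
$\{I\}$ & $16/25$ & $9/25$ & $1$\\
$\emptyset$ & $4/9$ & $7/18$ & $5/6$\\
\bottomrule
\end{tabular}
\end{minipage}
\caption{A linear Gaussian model with unit noise variances, and two invalid adjustment sets for the effect of $A$ on $Y$. Deleting the instrument $I$ raises the asymptotic variance, but lowers both the squared bias and the sum of the two.}
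\label{fig:example}
\end{figure}

The accuracy of a causal effect estimate depends on which covariates are adjusted for. Among valid adjustment sets, the causal graph identifies one of minimal asymptotic variance \citep{HPM,RS}; see \citet{Kim} for the case of hidden variables. At a fixed sample size, however, an invalid set may have a smaller mean squared error (MSE). \citet{RMP} study this problem in linear Gaussian models. Their main graphical result, Theorem~2 in their paper, shows that three types of covariates can be left out of the search: irrelevant variables, suboptimal precision variables and suboptimal confounding variables.

Figure~\ref{fig:example} illustrates a difficulty that they point out. Deleting an irrelevant variable from an invalid set can increase the variance, so bias and variance cannot be compared one at a time. Their proof, the only one we know of, completes each invalid set to a valid one and expresses the error through the added variables. It then establishes d-separation properties for each of the three types in turn. It uses ten lemmas, three of them imported.

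In this paper, we prove the theorem from two elementary lemmas. The first writes the mean squared error as a weighted average of the columns ``Squared bias'' and ``Sum'' in Figure~\ref{fig:example}. The second compares two adjustment sets through these quantities. Its hypotheses follow at once from the d-separations that define the three types, so no further d-separations have to be derived. The conclusion holds for every optimal set, where the original asserts it for at least one, and it does not require faithfulness.

Several ingredients come from earlier work. \citet[Section~4]{HBM} subtract the treatment effect from the outcome, and treat the result as a node of the graph without the treatment edge, in their analysis of instrumental sets. Our comparison is modelled on those for valid sets by \citet[Theorem~3.4 of the arXiv version]{HPM} and \citet{RS}. The invariance of a conditional covariance that we use appears in \citet[Lemma~16]{Pena}, and is the mechanism behind bias amplification \citep{Pearl10,Wooldridge}. The finite sample variance formula and the deletion and exchange moves are as in \citet{RMP}, whose proof also contains a matrix version of our regrouping of the error. Our contribution is to combine these ideas so that the omitted variables never enter, and to show how to resolve ties.

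\section{Preliminaries}

\subsection{The causal model}

Let $\mathcal G$ be a directed acyclic graph on a finite set $\mathcal V$ of random variables satisfying
\begin{equation}\label{eq:model}
V_i=\sum_{V_j\in\mathrm{Pa}(V_i,\mathcal G)}\beta_{ij}V_j+\epsilon_i ,
\end{equation}
where $\mathrm{Pa}$ denotes parents and the $\epsilon_i$ are independent centred Gaussian variables with positive variances. The covariance matrix of $\mathcal V$ is then positive definite. The graph contains an edge $A\to Y$ from the treatment to the outcome, with a coefficient $\tau$ that may be zero. The elements of $\mathcal C=\mathcal V\setminus\{A,Y\}$ are the \emph{covariates}, and any subset of $\mathcal C$ is an \emph{adjustment set}.

\begin{assumption}[Pre-treatment covariates]\label{ass:pre}
The treatment $A$ has no descendant in $\mathcal C$.
\end{assumption}

\subsection{Removing the treatment effect}

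By Assumption~\ref{ass:pre}, $\tau$ is the average treatment effect and $Y$ has no children. Put
\[
\Yt=Y-\tau A,\qquad \mathcal G'=\mathcal G\setminus(A\to Y).
\]
Replacing $Y$ by $\Yt$ deletes the term $\tau A$ from one equation in \eqref{eq:model} and changes no other equation. Thus $(\mathcal C,A,\Yt)$ follows a linear Gaussian model on $\mathcal G'$, with $\Yt$ at the node $Y$. By the global Markov property, recalled in Appendix~1, each d-separation in $\mathcal G'$, written $\dsep$, gives a conditional independence among these variables. (For a graph without the edge $A\to Y$, take $\Yt=Y$ and $\mathcal G'=\mathcal G$; Theorem~\ref{thm:main} and its proof are unchanged.)

\section{Locating the MSE-optimal adjustment sets}

\subsection{The mean squared error as a weighted average}

Let $\hat\tau_K$ be the coefficient of $A$ in the least squares regression of $Y$ on an intercept, $A$ and $K\subseteq\mathcal C$, computed from $n$ independent observations.

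\begin{definition}[MSE-optimality]
Write $\MSE(K)=E\{(\hat\tau_K-\tau)^2\}$, with $\MSE(K)=\infty$ when $|K|\ge n-1$ and the estimator is undefined. An adjustment set is MSE-optimal if it minimizes $\MSE$ over all subsets of $\mathcal C$.
\end{definition}

The error depends on $K$ through four numbers only:
\[
a_K=\var(A\mid K),\quad y_K=\var(\Yt\mid K),\quad c_K=\cov(A,\Yt\mid K),\quad m_K=n-|K|-3 .
\]
The first three are non-random by Gaussianity. Positive definiteness gives $a_K>0$ and $c_K^2<a_Ky_K$.

\begin{lemma}[Error formula]\label{lem:mse}
If $m_K\le0$, then $\MSE(K)=\infty$. Otherwise $\hat\tau_K$ has bias $c_K/a_K$, and
\begin{equation}\label{eq:mse}
\MSE(K)=\Bigl(1-\frac1{m_K}\Bigr)\frac{c_K^2}{a_K^2}+\frac1{m_K}\,\frac{y_K}{a_K}.
\end{equation}
\end{lemma}

All proofs are in Appendix~2. From now on we assume $n\ge4$, so that $\MSE(\emptyset)$ is finite. For $n\le3$ every set has infinite error, and the existence statement of \citet{RMP} holds trivially with the empty set.

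\subsection{Comparison criterion}

Formula \eqref{eq:mse} favours small sets that explain much of $\Yt$ and little of $A$, provided that the covariance $c_K$ stays fixed. The following conditions ensure that it does.

\begin{lemma}[Comparison]\label{lem:compare}
Let $K\ne L$ be adjustment sets, valid or not, with $|L|\le|K|$ and
\begin{equation}\label{eq:hyp}
E(A\mid K\cup L)=E(A\mid K),\qquad E(\Yt\mid K\cup L)=E(\Yt\mid L).
\end{equation}
Then $\MSE(L)\le\MSE(K)$, and $K$ is not MSE-optimal.
\end{lemma}

The sets $K$ and $L$ may have the same finite error, but in that case $K\cap L$ beats both. By the Markov property, \eqref{eq:hyp} holds whenever
\begin{equation}\label{eq:sep}
(L\setminus K)\dsep A\mid K,\qquad (K\setminus L)\dsep Y\mid L .
\end{equation}

\subsection{Graphical criteria}

We recall the classification of \citet[Definitions~4--7]{RMP}. In each d-separation below, $Z$ ranges over the sets of covariates that contain neither of the two nodes being separated.

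\begin{definition}[Types of covariates]\label{def:types}
A covariate $S$ is irrelevant if $S\dsep Y\mid Z$ for all $Z$. A covariate $S$ that is not irrelevant is a precision variable if $S\dsep A\mid Z$ for all $Z$, and an extended confounding variable otherwise. The last two classes are denoted by $\mathcal P$ and $\mathcal W$.
\end{definition}

\begin{definition}[Suboptimal covariates]\label{def:sub}
A variable $S\in\mathcal P$ is suboptimal if there is an $S^*\in\mathcal P\setminus\{S\}$ with $S\dsep Y\mid Z\cup\{S^*\}$ for all $Z$. A variable $S\in\mathcal W$ is suboptimal if there is an $S^*\in\mathcal W\setminus\{S\}$ with $S\dsep Y\mid Z\cup\{S^*\}$ and $S^*\dsep A\mid Z\cup\{S\}$ for all $Z$. In both cases we call $S^*$ a witness for $S$. The suboptimal members of $\mathcal P$ and $\mathcal W$ form the sets $\mathcal S^P$ and $\mathcal S^W$.
\end{definition}

\begin{theorem}[Candidate covariates]\label{thm:main}
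Every MSE-optimal adjustment set is contained in
\[
(\mathcal W\setminus\mathcal S^W)\cup(\mathcal P\setminus\mathcal S^P).
\]
\end{theorem}

An optimal set exists because $\mathcal C$ is finite, so this implies Theorem~2 of \citet{RMP}. Lemma~\ref{lem:compare} also yields their Theorem~3.

\begin{corollary}[Forbidden combinations]\label{cor:forbidden}
Let $S\in F\subseteq\mathcal C$, and suppose that $S\dsep Y\mid (F\setminus\{S\})\cup Z$ for all $Z$. Then no MSE-optimal adjustment set contains $F$.
\end{corollary}

Their Theorem~4 concerns valid adjustment sets. The only property of a valid set that we use is that its bias $c_K/a_K$ vanishes in every model \eqref{eq:model} on $\mathcal G$. Under Assumption~\ref{ass:pre}, the asymptotically optimal valid set of \citet{HPM} is $O=\mathrm{Pa}(Y,\mathcal G)\setminus\{A\}$.

\begin{corollary}[Large valid sets]\label{cor:valid}
If $K\ne O$ is valid and $|K|\ge|O|$, then $\MSE(O)\le\MSE(K)$, and $K$ is not MSE-optimal.
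\end{corollary}

The inequality is their result, and the last assertion strengthens it. Appendix~3 gives an example in which \eqref{eq:sep} excludes sets that pass all three criteria.

\section{Discussion}

Our proof improves an adjustment set without increasing its size, and adds no variable other than a witness. Theorem~\ref{thm:main} therefore remains true if the size of the adjustment set is capped. It also remains true for the optimum over a subset of observed covariates, if witnesses are required to be observed. The exact formula \eqref{eq:mse} relies on Gaussianity, and the argument gives no finite sample guarantee for other noise distributions.

\begin{thebibliography}{9}

\bibitem[Henckel et~al.(2022)]{HPM}
L.~Henckel, E.~Perkovi\'c and M.~H. Maathuis.
Graphical criteria for efficient total effect estimation via adjustment in causal linear models.
\emph{Journal of the Royal Statistical Society, Series B}, 84:579--599, 2022. arXiv:1907.02435.

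\bibitem[Henckel et~al.(2024)]{HBM}
L.~Henckel, M.~Buttensch\"on and M.~H. Maathuis.
Graphical tools for selecting conditional instrumental sets.
\emph{Biometrika}, 111:771--788, 2024. arXiv:2208.03697.

\bibitem[Kim et~al.(2026)]{Kim}
J.~Kim, Y.~D. Youn, S.~Yoo, S.~Cho and S.~Lee.
Uniformly optimal nonparametric adjustment: a complete graphical characterization.
arXiv:2612.33308, 2026.

\bibitem[Pearl(2009)]{Pearl09}
J.~Pearl.
\emph{Causality: Models, Reasoning and Inference}. Cambridge University Press, 2nd edition, 2009.

\bibitem[Pearl(2010)]{Pearl10}
J.~Pearl.
On a class of bias-amplifying variables that endanger effect estimates.
In \emph{Proceedings of the 26th Conference on Uncertainty in Artificial Intelligence}, 417--424, 2010.

\bibitem[Pe\~na(2023)]{Pena}
J.~M. Pe\~na.
Factorization of the partial covariance in singly-connected path diagrams.
\emph{Proceedings of Machine Learning Research}, 213:814--849, 2023.

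\bibitem[Rotnitzky and Smucler(2020)]{RS}
A.~Rotnitzky and E.~Smucler.
Efficient adjustment sets for population average causal treatment effect estimation in graphical models.
\emph{Journal of Machine Learning Research}, 21(188):1--86, 2020.

\bibitem[Rutsch et~al.(2025)]{RMP}
N.~Rutsch, S.~Magliacane and S.~L. van der Pas.
Finite sample-optimal adjustment sets in linear Gaussian causal models.
arXiv:2506.12869, 2025.

\bibitem[Wooldridge(2016)]{Wooldridge}
J.~M. Wooldridge.
Should instrumental variables be used as matching variables?
\emph{Research in Economics}, 70:232--237, 2016.

\end{thebibliography}

\appendix

\section*{Appendix 1}
\subsection*{Definitions}

An interior node of a path is a \emph{collider} if both of its edges on the path point into it. A set $Z$ \emph{blocks} a path if some interior non-collider lies in $Z$, or if some collider lies outside $Z$ and has no descendant in $Z$. For disjoint node sets $X_1,X_2,Z$, we say that $X_1$ and $X_2$ are \emph{d-separated} given $Z$ if $Z$ blocks all paths between them. This holds vacuously if $X_1$ is empty.

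The only result on graphical models that we use is the global Markov property \citep[Theorems~1.2.4 and~1.4.1]{Pearl09}: in an acyclic structural equation model with independent noise terms, sets that are d-separated given $Z$ are conditionally independent given $Z$.

\section*{Appendix 2}

\subsection*{Proof of Lemma~\ref{lem:mse} (Error formula)}

We may assume $|K|\le n-2$. By joint Gaussianity, $\Yt=bA+\gamma^{\mathsf T}K+e$, where $b=c_K/a_K$ and $e$ is centred, independent of $(A,K)$, and has variance $y_K-c_K^2/a_K>0$. Adding $\tau A$ to both sides shows that the regression of $Y$ on $(A,K)$ is correctly specified, with coefficient $\tau+b$ on $A$.

Given the sampled regressors, $\hat\tau_K-\tau$ therefore has mean $b$ and variance $\var(e)/\mathrm{RSS}$, where $\mathrm{RSS}$ is the residual sum of squares of $A$ on an intercept and $K$. That regression is also Gaussian and linear, so $\mathrm{RSS}/a_K\sim\chi^2_{n-|K|-1}$. Hence $E(a_K/\mathrm{RSS})$ equals $1/m_K$ if $m_K\ge1$, and is infinite otherwise. In the second case $\MSE(K)=\infty$. In the first, the bias is $b$ and
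\[
\MSE(K)=\frac{c_K^2}{a_K^2}+\frac1{m_K}\Bigl(\frac{y_K}{a_K}-\frac{c_K^2}{a_K^2}\Bigr),
\]
which is \eqref{eq:mse}. \qed

\subsection*{Proof of Lemma~\ref{lem:compare} (Comparison)}

Both claims are clear if $\MSE(K)=\infty$, so let $m_L\ge m_K\ge1$. Put $J=K\cup L$. By \eqref{eq:hyp}, $A$ has the same residual on $K$ as on $J$, and $\Yt$ has the same residual on $L$ as on $J$. A conditional covariance can be computed from either residual alone: for any adjustment set $X$,
\[
c_X=\cov\{A-E(A\mid X),\,\Yt\}=\cov\{A,\,\Yt-E(\Yt\mid X)\}.
\]
Since additional regressors cannot increase a residual variance, we obtain
\[
c_L=c_J=c_K,\qquad a_L\ge a_J=a_K,\qquad y_L=y_J\le y_K .
\]
By \eqref{eq:mse},
\begin{equation}\label{eq:chain}
\MSE(L)\;\le\;\Bigl(1-\frac1{m_L}\Bigr)\frac{c_K^2}{a_K^2}+\frac1{m_L}\,\frac{y_K}{a_K}\;\le\;\MSE(K).
\end{equation}
The first inequality is strict if $y_L<y_K$. The second holds because $1/m_L\le1/m_K$ and $c_K^2/a_K^2<y_K/a_K$, and it is strict if $|L|<|K|$.

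It remains to show that $K$ is not optimal when $y_L=y_K$. In that case
\[
\var\{E(\Yt\mid J)-E(\Yt\mid K)\}=y_K-y_J=0,
\]
so $E(\Yt\mid K)=E(\Yt\mid J)=E(\Yt\mid L)$. This variable is a linear combination of $K$ and also of $L$. The covariates are linearly independent, so it is a linear combination of $K\cap L$, and thus equals $E(\Yt\mid K\cap L)$. Hence \eqref{eq:hyp} holds with $K\cap L$ in place of $L$. Moreover $|K\cap L|<|K|$, since $K\ne L$ and $|L|\le|K|$. Applying \eqref{eq:chain} to this pair gives $\MSE(K\cap L)<\MSE(K)$. \qed

\subsection*{Proof of Theorem~\ref{thm:main} (Candidate covariates)}

Let $K$ contain a covariate $S$ outside the stated set, so that $S$ is irrelevant or suboptimal. Put
\[
L=\begin{cases}
K\setminus\{S\}&\text{if $S$ is irrelevant},\\
(K\setminus\{S\})\cup\{S^*\}&\text{if $S$ is suboptimal with witness $S^*$}.
\end{cases}
\]
Then $|L|\le|K|$, $K\setminus L=\{S\}$, and $S\dsep Y\mid L$ by definition. The set $L\setminus K$ is either empty or $\{S^*\}$. In the latter case $S^*\dsep A\mid K$: this is Definition~\ref{def:types} if $S^*\in\mathcal P$, and Definition~\ref{def:sub} with $Z=K\setminus\{S\}$ if $S^*\in\mathcal W$. So \eqref{eq:sep} holds, and $K$ is not MSE-optimal by Lemma~\ref{lem:compare}. \qed

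\subsection*{Proof of Corollary~\ref{cor:forbidden} (Forbidden combinations)}

Let $K\supseteq F$ and $L=K\setminus\{S\}$. The hypothesis with $Z=K\setminus F$ gives \eqref{eq:sep}, so Lemma~\ref{lem:compare} applies. \qed

\subsection*{Proof of Corollary~\ref{cor:valid} (Large valid sets)}

We check \eqref{eq:hyp} for $L=O$. We have $\Yt=\sum_{V\in O}\beta_VV+\epsilon_Y$ with $\epsilon_Y$ independent of $(\mathcal C,A)$, which gives the second condition. For the first, let $R=A-E(A\mid K)$. By validity,
\[
0=c_K=\sum_{V\in O}\beta_V\cov(R,V)
\]
for every choice of the coefficients $\beta_V$, and these do not affect the law of $(\mathcal C,A)$. So $R$ is uncorrelated with $O$ as well as with $K$. By Gaussianity $E(R\mid K\cup O)=0$, which is the first condition. \qed

\section*{Appendix 3}
\subsection*{Example}

The graph $\mathcal G_3$ of \citet{RMP} has the edges
\[
I_1\to A\leftarrow S_1\to O_1,\qquad S_2\to O_2\leftarrow S_3,\qquad O_3\leftarrow P_1\to O_4,
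\]
together with edges from $A,O_1,\dots,O_4$ into $Y$. Theorem~\ref{thm:main} leaves the $32$ subsets of $\{O_1,\dots,O_4,P_1\}$. Corollary~\ref{cor:forbidden} removes the four that contain $\{P_1,O_3,O_4\}$, which gives the $28$ sets reported there.

For $T\subseteq\{O_1,O_2\}$, take $K=T\cup\{P_1,O_3\}$ and $L=T\cup\{O_3,O_4\}$. In $\mathcal G'$, every path from $O_4$ to $A$ is blocked at the collider $Y$, and $L$ blocks both paths from $P_1$ to $Y$. Thus \eqref{eq:sep} holds and $K$ is never optimal. The same is true with $O_3$ and $O_4$ interchanged, so eight more sets are excluded and $20$ remain. Two of the eight, those with $T=\{O_1,O_2\}$, are also covered by Corollary~\ref{cor:valid}. The other six pass Theorem~\ref{thm:main} and both corollaries.

\end{document}
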